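# An Approximability Trichotomy for Complete Instances of Minimum Constraint Satisfaction with Relational Unknowns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Gamma$ be a finite constraint language over a finite domain, and fix a universal sentence built from $\Gamma$ whose unknowns are functions of arbitrary arity. Given a complete table of values for designated $k$-ary unknowns, we want to change as few rows as possible so that the sentence can be satisfied. If $\Gamma$ has a Mal'tsev polymorphism, every such problem has a polynomial time approximation scheme. If $\Gamma$ has an edge polymorphism but no Mal'tsev polymorphism, every such problem is approximable within a constant and one of them is APX-hard. Otherwise one of them is at least as hard to approximate as MIN HITTING SET. The scheme extends to all hereditary codes preserved by a Mal'tsev operation, and to incomplete instances that satisfy a local density condition. As an application, the nearest $d$-coboundary problem over $\mathbb Z_2$ on $n$ points, with each variable read at least $\alpha n$ times, has an approximation scheme for fixed $\alpha>1-1/d$ and is APX-hard for $0<\alpha<1-1/d$.

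## 1 Introduction

This paper is about dense minimization problems whose unknowns are relations or functions on a set of $n$ points. A typical instance has an unknown bit $g(u,v)$ for every pair of points, and an equation
$$g(u,v)+g(v,w)+g(u,w)=f(u,v,w) \pmod 2$$
for every triple. The goal is to violate as few equations as possible. In general we fix a constraint language $\Gamma$ and a sentence $\Phi$ that imposes constraints from $\Gamma$ on all tuples of points. The input prescribes the values of some $k$-ary unknowns on all $k$-tuples. The problem MIN $\Phi$ asks for a solution that departs from the input on the fewest tuples. These problems are minimization counterparts of the logically defined problems of MAX SNP [PY91].

The classification of constraint languages began with Schaefer's theorem on boolean decision problems [S78]. Khanna, Sudan and Trevisan [KST97] classified the approximability of the boolean minimization problems. Over larger domains exact minimization was classified by Thapper and Živný [TZ16], and partial results on constant factor approximation are given in [DKM18].

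Dense maximization problems with ordinary variables have approximation schemes by the work of Arora, Karger and Karpinski [AKK95]. Bazgan and Karpinski [BK00] studied minimization when each of the $N$ variables is read $\Omega(N^{k-1})$ times by constraints of arity $k$. Their preliminary report claims a scheme for all such problems. That claim fails unless P = NP, since dummy variables make any instance of MIN 2CNF DELETION dense (see [ALS25]). Schemes for dense MIN $k$SAT and MIN E$k$ LIN2 were proved in [BFK03]. Karpinski and Schudy [KS09] extended them to all *fragile* constraints, which are those that cannot stay satisfied when one variable changes. Complete instances of other predicates are studied in [ALS25] and [CFLL26].

These schemes do not apply to relational unknowns. The example above has $N=\Theta(n^2)$ variables and arity 3, but each variable is read only $O(\sqrt N)$ times. Moreover, all variables at one point can be flipped without affecting any equation. Results on nondeterministic testing [KM15] estimate such optima within an additive error $\varepsilon n^k$, which gives no ratio when the optimum is small.

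We prove the following trichotomy for every finite language $\Gamma$ over a finite domain (Theorem 13). The polymorphisms involved are defined in Section 2.

1. If $\Gamma$ has a Mal'tsev polymorphism, every problem MIN $\Phi$ over $\Gamma$ has a polynomial time approximation scheme.
2. If $\Gamma$ has an edge polymorphism but no Mal'tsev polymorphism, every such problem is approximable within a constant, and one of them is APX-hard.
3. Otherwise one of them is at least as hard to approximate as MIN HITTING SET.

Linear equations fall in the first case, 2CNF clauses in the second, and Horn clauses of size at most three in the third.

The algorithms do not need a defining sentence. They work for every hereditary class of structures preserved by the relevant operation. For example, the edit distance to any hereditary property of $k$-uniform hypergraphs that is closed under symmetric difference has an approximation scheme.

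The scheme also works on incomplete instances under a density condition, which for ordinary variables is the condition of [KS09]. For relational unknowns, a constant fraction of the possible reads is not always enough. In the $d$-dimensional version of our example, the critical fraction is $1-1/d$ (Theorem 14). The known case $d=1$ is thus the only one in which every positive density suffices, unless P = NP.

The main structural step shows that every hereditary class with a Mal'tsev operation can be repaired locally, using a bounded set of reference points. For arbitrary hereditary hypergraph properties local repair can fail [AT10]. In the linear case our statement is a relative of Nagpal's shift theorem for FI-modules [N15]. The proof combines forks [BD06], [BIM+10] with a well-quasi-order, an idea used for clones in [AMM14].

Section 2 contains the definitions and the algebraic results that we quote. Section 3 gives the hardness reductions and the structural lemmas. Section 4 gives the algorithms, the trichotomy and the density threshold. Section 5 discusses what remains open.

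## 2 Preliminaries

**Approximability.** A *PTAS* is a family of deterministic polynomial time algorithms achieving ratio $1+\varepsilon$ for every fixed $\varepsilon>0$. We use L-reductions as in [PY91]. MAX CUT is APX-hard, and so is MIN UNCUT, which minimizes the number of uncut edges. MIN HITTING SET is NP-hard to approximate within some logarithmic factor [RS97]. Its weighted version with sets of size at most $b$ is approximable within $b$ [BE81].

**Codes.** Fix $k\ge1$ and a finite alphabet $\Sigma$. For a set $V$ of $n$ *points*, let $X(V)$ be the set of $k$-tuples of distinct points. We write $[x]$ for the set of points of a tuple $x$, and say that $x$ *contains* $\sigma$ if $\sigma\subseteq[x]$. A *word* on $V$ is a map $X(V)\to\Sigma$. The set of tuples on which two words differ is $\Delta(f,f')$, and its size is $\mathrm{dist}(f,f')$.

A *hereditary code* $C$ assigns to every finite $V$ a set $C(V)$ of words, called *codewords*, such that $c\circ\iota\in C(S)$ for every $c\in C(V)$ and every injection $\iota:S\to V$. If some $C(V)$ is empty, then so are all larger ones, and we exclude this trivial case. The code is fixed, so an algorithm may contain the tables $C(S)$ for sets of bounded size. Instances of bounded size are solved exhaustively, and we always assume that $n$ is large.

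The *weight* of a set $\sigma$ of at most $k$ points is $w(\sigma)=n^{k-|\sigma|}$. At most $k!\,w(\sigma)$ tuples contain $\sigma$. The weight of a family is the sum of the weights of its members. Two codewords are *$\sigma$-neighbors* if they differ only on tuples containing $\sigma$. Any two codewords are $\emptyset$-neighbors.

NEAREST CODEWORD($C$)
**Input:** A word $f$ on $V$.
**Output:** A codeword $c\in C(V)$ minimizing $\mathrm{dist}(c,f)$.

MIN CSP($C$)
**Input:** A function $\varphi_x:\Sigma\to[0,1]\cap\mathbb Q$ for each $x\in X(V)$.
**Output:** A codeword $c\in C(V)$ minimizing $\mathrm{cost}(c)=\sum_x\varphi_x(c(x))$.

**Density.** An instance of MIN CSP($C$) is *$\delta$-dense*, where $0<\delta\le1$, if for every point $v$ and all $\{v\}$-neighbors $c,c'$,
$$\sum_{x\in\Delta(c,c')}\big(\varphi_x(c(x))+\varphi_x(c'(x))\big)\ \ge\ \delta\,\mathrm{dist}(c,c'). \tag{1}$$
Every instance of NEAREST CODEWORD($C$) is 1-dense. A word given only on a subset of the tuples is $\delta$-dense if that subset includes a $\delta$ fraction of each such $\Delta(c,c')$.

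**Sentences.** A *language* $\Gamma$ is a finite set of relations on a finite domain $D$. A *$\Gamma$-sentence* $\Phi$ has finitely many function symbols, interpreted as maps from tuples of distinct points to $D$. It is a finite conjunction of rules
$$\text{for all distinct } v_1,\dots,v_q:\quad R(A_1,\dots,A_p),$$
where $R$ is equality or belongs to $\Gamma$, and each $A_i$ is a symbol applied to some of $v_1,\dots,v_q$ without repetition.

Some $r$ symbols, all of the same arity $k$, are *visible*. The others are *hidden* and may have any arity. The visible parts of the solutions on $V$ form a hereditary code $C_\Phi$ over $\Sigma=D^r$. We write MIN $\Phi$ for NEAREST CODEWORD($C_\Phi$). A tuple therefore costs 1 if any visible value on it is changed.

**Polymorphisms.** An operation *preserves* a relation, or a code, if the latter is closed under its coordinatewise application. A *polymorphism* of $\Gamma$ preserves all relations of $\Gamma$. Acting on $D^r$, it then preserves every $C_\Phi$.

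A *Mal'tsev operation* satisfies $m(x,y,y)=m(y,y,x)=x$. An example is $xy^{-1}z$ in a group. For $\ell\ge2$, an *$\ell$-edge operation* has $\ell+1$ arguments and satisfies
$$e(y,y,x,\dots,x)=e(y,x,y,x,\dots,x)=x,$$
as well as $e(x,\dots,x,y,x,\dots,x)=x$ whenever the single $y$ is in position 4 or later. Mal'tsev operations and near-unanimity operations both give edge operations.

Consider a relation with linearly ordered coordinates. A *fork* at coordinate $i$ is a pair $(c_i,c'_i)$, where $c$ and $c'$ belong to the relation and agree on all earlier coordinates.

We use four known results.

**(F1)** [Ge68] A nonempty relation preserved by all polymorphisms of $\Gamma$ is definable from $\Gamma$ and equality by conjunction and existential quantification. Such relations may therefore be used in rules, with new hidden symbols for the quantified variables.

**(F2)** [BIM+10], [AMM14] Let $R\subseteq R'$ be relations on a finite set, both preserved by an $\ell$-edge operation. If they have the same projections on all sets of fewer than $\ell$ coordinates, and the same forks at every coordinate, then $R=R'$.

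**(F3)** [IMM+10] Systems of constraints from a fixed language with an edge polymorphism are solvable in polynomial time. Edge operations are idempotent, so the values of some variables may be prescribed.

**(F4)** Suppose that every algebra in the variety generated by $D$ with the polymorphisms of $\Gamma$ has the following *shifting property*: for congruences with $\alpha\cap\beta\subseteq\gamma$,
$$p\,\beta\,q,\quad p'\,\beta\,q',\quad p\,\alpha\,p',\quad q\,\alpha\,q',\quad p\,\gamma\,q\quad\Longrightarrow\quad p'\,\gamma\,q'.$$
Then the variety is congruence modular [Gu83]. Since $\Gamma$ is finite, it then has an edge polymorphism [B18].

## 3 Some reductions and structural lemmas

### 3.1 Two reductions

Let $\Lambda=D^{D\times D}$, and let $\mathbf 0,\mathbf 1\in\Lambda$ be the projections $(x,y)\mapsto x$ and $(x,y)\mapsto y$. Polymorphisms act on $\Lambda$ coordinatewise. An equation such as $t(\mathbf 1,\mathbf 0,\mathbf 0)=\mathbf 1$ then expresses the identity $t(y,x,x)=y$. A $\Lambda$-valued symbol abbreviates $|D|^2$ ordinary symbols. The relation *generated* by a list of $p$ tuples consists of the results of applying all $p$-ary polymorphisms to the list. By (F1) it may be used in rules.

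**Lemma 1** *If $\Gamma$ has no Mal'tsev polymorphism, then* MAX CUT *L-reduces to* MIN $\Phi$ *for some $\Gamma$-sentence $\Phi$.*

**Proof:** Let $R$ be generated by $(\mathbf1,\mathbf0),(\mathbf0,\mathbf0),(\mathbf0,\mathbf1)$. A polymorphism producing $(\mathbf1,\mathbf1)$ would be Mal'tsev, so $(\mathbf1,\mathbf1)\notin R$. Take one visible binary $\Lambda$-valued symbol $c$, with the rules
$$R(c(u,v),c(v,u')),\qquad R(c(u,v),c(v,u)).$$
Given a graph with $M$ edges, let $f(u,v)=\mathbf1$ if $uv$ is an edge, and $f(u,v)=\mathbf0$ otherwise.

Take a cut of size $q$ and direct its edges from one side to the other. The indicator of these arcs is a codeword at distance $2M-q$ from $f$.

Conversely, let $c$ be a codeword. At least $2M-\mathrm{dist}(c,f)$ arcs have $c=f=\mathbf1$, and no point is both a head and a tail of such arcs. Their tails define a cut of at least that size.

So the optimum is $2M-q^*$, where $q^*\ge M/2$ is the maximum cut. It is at most $3q^*$, and the absolute error does not increase when we pass from a codeword to a cut. $\square$

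The next proof turns a failure of modularity into an equality constraint that can be switched off. Non-modularity was used in a related way in [BCV13].

**Lemma 2** *If $\Gamma$ has no edge polymorphism, then* MIN HITTING SET *reduces to* MIN $\Phi$ *for some $\Gamma$-sentence $\Phi$, with no loss in the approximation ratio.*

**Proof:** Let $T\subseteq\Lambda^3$ be generated by
$$(\mathbf0,\mathbf0,\mathbf0),\ (\mathbf0,\mathbf0,\mathbf1),\ (\mathbf0,\mathbf1,\mathbf0),\ (\mathbf0,\mathbf1,\mathbf1),\ (\mathbf1,\mathbf0,\mathbf0),\ (\mathbf1,\mathbf1,\mathbf1).$$
Write $u\to u'$ if $(\mathbf1,u,u')\in T$. We claim that there is no walk from $\mathbf0$ to $\mathbf1$. A walk of length $L$ would give polymorphisms $t_1,\dots,t_L$ with
$$t_i(x,x,x,x,y,y)=y,\qquad t_i(x,y,x,y,x,y)=t_{i+1}(x,x,y,y,x,y),$$
$$t_1(x,x,y,y,x,y)=x,\qquad t_L(x,y,x,y,x,y)=y.$$
Assume the premises of the shifting property, and put
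$$y_i=t_i(p,p,q,q,p',q'),\qquad y_i'=t_i(p,q,p,q,p',q').$$
Then $y_i\,\gamma\,y'_i$. By the first identity, all these elements lie in the $\beta$-class of $p'$ and $q'$. By the other identities, $p'\,\alpha\,y_1$, $y_i'\,\alpha\,y_{i+1}$ and $y_L'\,\alpha\,q'$. These pairs lie in $\alpha\cap\beta\subseteq\gamma$, so $p'\,\gamma\,q'$. Now (F4) gives an edge polymorphism, and this contradiction proves the claim.

The sentence has visible ternary symbols $A,B,P,Z$ and a hidden binary symbol $g$, all $\Lambda$-valued. Its rules are
$$T\big(A(s',u,v),g(s,u),g(s,v)\big),\qquad T\big(B(s,u,v),g(s,u),g(s,v)\big),$$
$$T\big(P(s,u,v),Z(s,u,v),g(s,u)\big),\qquad T\big(P(s,u,v),g(s,v),P(s,u,v)\big).$$

Consider a family of nonempty subsets of $\{1,\dots,N\}$. The points are $0,1,\dots,N$, one further point $o$, and $N+1$ copies of each set in the family. For a copy $s$, let $S_s$ be its set. The input has the value $\mathbf1$ at the following places and $\mathbf0$ everywhere else:

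- $A(o,i-1,i)$, for $1\le i\le N$;
- $B(s,i-1,i)$, for every copy $s$ and every $i\in\{1,\dots,N\}\setminus S_s$;
- $P(s,0,N)$, for every copy $s$.

Given a hitting set $H$, change $A(o,i-1,i)$ to $\mathbf0$ for $i\in H$. For each copy $s$ choose $i\in H\cap S_s$, and set $g(s,v)=\mathbf1$ for $v\in\{i,\dots,N\}$. Set all other values of $g$ to $\mathbf0$. Every rule then evaluates to a generator of $T$. We obtain a codeword at distance $|H|$.

Conversely, take a codeword at distance at most $N$. Let $H$ consist of those $i$ for which the tuple $(o,i-1,i)$ was changed. Every set has a copy $s$ such that no tuple beginning with $s$ was changed. If $H$ missed $S_s$, the rules would give
$$\mathbf0\to g(s,0)\to g(s,1)\to\dots\to g(s,N)\to\mathbf1.$$
So $H$ is a hitting set, and its size is at most the distance. For a codeword at distance more than $N$, return all $N$ elements. $\square$

### 3.2 The local structure of hereditary codes

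Let $V$ be linearly ordered. For tuples with $[y]\ne[x]$, put $y\prec x$ if the largest point of $[x]\triangle[y]$ belongs to $[x]$. Tuples on the same set are ordered lexicographically. Let $F_V(x)$ be the set of forks of $C(V)$ at $x$ for this order. Subsets of $V$ carry the induced order.

**Lemma 3** *For every hereditary code $C$ there is a constant $a\ge k$ with the following property. If $U$ consists of the first $a$ points of $V$, then $F_V(x)=F_{U\cup[x]}(x)$ for every $x\in X(V)$.*

**Proof:** The set $F_V(x)$ depends only on the relative order of the entries of $x$ and on the vector $(p_1,\dots,p_k,n)$, where $p_1<\dots<p_k$ are the positions of these entries in $V$. Fix the relative order. We first show that the set of forks can only shrink when the vector grows coordinatewise.

Let $x$ in $V=\{1,\dots,n\}$ and $x'$ in $V'=\{1,\dots,n'\}$ have vectors $(p,n)\le(p',n')$. Define an injection $\iota$ by sending $p_i$ to $p_i'$, and the $j$th point of $V\setminus[x]$ to the $j$th point of $V'\setminus[x']$. There are $p_i-i$ points outside $[x]$ below $p_i$, and $p_i-i\le p'_i-i$. Hence all these points are sent below $p_i'$.

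Let $y\prec x$. If $[y]=[x]$, then $\iota(y)\prec x'$, because $\iota$ is increasing on $[x]$. Otherwise, let $p_i$ be the largest point of $[x]\triangle[y]$. Then $p_i'\notin[\iota(y)]$, and all points of $[\iota(y)]\setminus[x']$ lie below $p'_i$. Again $\iota(y)\prec x'$. So two codewords agreeing before $x'$ pull back to two codewords agreeing before $x$. This gives $F_{V'}(x')\subseteq F_V(x)$.

For each relative order and each pair in $\Sigma^2$, the vectors at which the pair is *not* a fork therefore form an upward closed set. By Dickson's lemma this set has finitely many minimal elements. Let $a\ge k$ bound all coordinates of all these minimal elements.

When $V$ is replaced by $U\cup[x]$, a coordinate $q$ of the vector of $x$ is replaced by a number between $\min(q,a)$ and $q$. The two vectors therefore lie above the same minimal elements. $\square$

From now on $a$ denotes this constant. Any set $U$ of $a$ points can be placed first in the order.

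**Lemma 4** *Let $C$ be a hereditary code preserved by a Mal'tsev operation. For every set $U$ of $a$ points there is a polynomial time computable map $\rho_U$ from words to codewords such that:*

1. *$\rho_U(f)(x)$ depends only on the restriction of $f$ to $U\cup[x]$;*
2. *if this restriction is a codeword, then $\rho_U(f)(x)=f(x)$.*

*In particular, $\rho_U$ fixes every codeword.*

**Proof:** We define $c=\rho_U(f)$ in the order $\prec$, and maintain that the values chosen so far extend to a codeword on $V$. At the tuple $x$, let $P\neq\emptyset$ be the set of values taken at $x$ by these extensions. Let $P'$ be the set of values at $x$ of the codewords on $U\cup[x]$ that agree with $c$ on the earlier tuples of $X(U\cup[x])$.

By heredity, $P\subseteq P'$. For the converse, take an extension $c_0$ and a value $\beta\in P'$, and put $\alpha=c_0(x)$. Then $(\alpha,\beta)\in F_{U\cup[x]}(x)=F_V(x)$. Let $c_1,c_2\in C(V)$ witness this fork. The codeword $m(c_0,c_1,c_2)$ agrees with $c_0$ before $x$, and its value at $x$ is $m(\alpha,\alpha,\beta)=\beta$. Hence $P=P'$.

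Set $c(x)=f(x)$ if $f(x)\in P'$. Otherwise take the first element of $P'$ in a fixed order of $\Sigma$. The set $P'$ is read from a table of bounded size. Both properties follow by induction along $\prec$, since $U\cup[y]\subseteq U\cup[x]$ for all $y\in X(U\cup[x])$. $\square$

For edge operations we have a weaker statement about extending partial words.

**Lemma 5** *Let $C$ be a hereditary code preserved by an $\ell$-edge operation, and let $|U|=a$. Let $\mathcal K$ be a family of subsets of $V\setminus U$ of size at most $k$, closed under taking subsets. Put $Y=\{x:[x]\setminus U\in\mathcal K\}$, and let $f:Y\to\Sigma$. Suppose that for all $\sigma_1,\dots,\sigma_\ell\in\mathcal K$, some member of $C(V)$ agrees with $f$ on $\bigcup_iX(U\cup\sigma_i)$. Then $f$ extends to a member of $C(V)$.*

**Proof:** Let $R$ be the projection of $C(V)$ on $Y$, and let $R'$ be the set of all $f$ satisfying the hypothesis. Both relations are preserved by the edge operation, and $R\subseteq R'$. They have the same projections on any $\ell$ coordinates.

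Suppose that $f,f'\in R'$ agree before $x\in Y$. Since $\mathcal K$ is closed under subsets, $X(U\cup[x])\subseteq Y$. The restrictions of $f$ and $f'$ to $U\cup[x]$ are codewords, so
$$(f(x),f'(x))\in F_{U\cup[x]}(x)=F_V(x).$$
Restricting the witnesses to $Y$ shows that this pair is a fork of $R$. By (F2), $R=R'$. $\square$

We choose $U$ by averaging, as the apex is chosen in the cone argument for the simplex [MW09]. Given $U$ and two words, call a set *active* if it equals $[x]\setminus U$ for a tuple $x$ on which the words differ.

**Lemma 6** *For any two words at distance $h$, there is a set $U$ of $a$ points for which the active sets have total weight at most $(a+1)^kh$.*

**Proof:** Choose $U$ uniformly at random. For each $x$, the expectation of $w([x]\setminus U)=n^{|[x]\cap U|}$ is at most
$$\sum_{S\subseteq[x]}n^{|S|}(a/n)^{|S|}=(a+1)^k.$$
Sum over the $h$ tuples on which the words differ. $\square$

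## 4 Approximation algorithms for Dense MIN CSP($C$) and MIN $\Phi$

We treat Mal'tsev operations first and edge operations next. We then derive the trichotomy and the threshold for coboundaries.

### 4.1 Codes with a Mal'tsev operation

**Theorem 7** *Let $C$ be a hereditary code preserved by a Mal'tsev operation. For every fixed $\delta>0$, the $\delta$-dense instances of* MIN CSP($C$) *have a PTAS. In particular,* NEAREST CODEWORD($C$) *has a PTAS.*

As in [AKK95] and [BK00], one algorithm handles large optima and another handles small optima, and the better answer is returned. The second algorithm combines local search with additive approximation, as was done for rankings in [KMS07].

Both algorithms use the lists $L(c,\sigma,\xi)$ of Lemma 8. Such a list contains a $\sigma$-neighbor of $c$ whose cost is within $\xi w(\sigma)$ of the best one. Let $0<\varepsilon\le1$, and take the functions $\mu$ and $K$ from Lemmas 8 and 9. Put
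$$\eta=\frac{\varepsilon\delta}{2^{k+4}},\qquad K=K(\eta),\qquad \lambda=\frac\eta K,\qquad \xi=\frac1{2K(1+2k!/\lambda)},\qquad \alpha=\min(\xi,\mu(\xi)).$$
Obtain some codeword $\bar c$ from Lemma 4.

1. **First algorithm** (for $opt>\alpha n^k$). Return the cheapest member of $L(\bar c,\emptyset,\varepsilon\alpha)$.

2. **Second algorithm** (for $opt\le\alpha n^k$). Start from each $c\in L(\bar c,\emptyset,\xi)$ in turn. As long as there are a set $\sigma$ with $1\le|\sigma|\le k$ and a codeword $c'\in L(c,\sigma,\lambda)$ such that
$$\mathrm{cost}(c')\le\mathrm{cost}(c)-\lambda w(\sigma),$$
replace $c$ by $c'$. Return the cheapest codeword reached.

Each search makes at most $n^k/\lambda$ moves, so the running time is polynomial. The first algorithm has error at most $\varepsilon\alpha n^k$, which suffices in its range. It remains to construct the lists and to analyze the second algorithm.

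**Lemma 8** *For every $\xi>0$ there are a constant $\mu(\xi)>0$ and a polynomial time algorithm with the following property. Given a $\delta$-dense instance, a codeword $c$ and a set $\sigma$ of at most $k$ points, it computes a list $L(c,\sigma,\xi)$ of $\sigma$-neighbors of $c$. For every $\sigma$-neighbor $c'$ of $c$, some $c''$ in the list satisfies*
$$\mathrm{cost}(c'')\le\mathrm{cost}(c')+\xi w(\sigma).$$
*If $\sigma=\emptyset$ and $\mathrm{cost}(c')\le\mu(\xi)n^k$, then $c''$ can also be required to satisfy $\mathrm{dist}(c',c'')\le\xi n^k$.*

**Proof:** We sample block by block, as in [GGR98], and use the samples to lower the arity of the unknowns. Put $j=k-|\sigma|$ and $W=V\setminus\sigma$.

A *generator of order $r\le j$* has a variable $z_\tau$ for every $\tau\subseteq W$ with $|\tau|\le r$. The variables take values in an alphabet $\Omega$ of constant size. The generator maps each assignment $z$ to a $\sigma$-neighbor $G(z)$ of $c$, so that $G(z)(x)$ depends only on the $z_\tau$ with $\tau\subseteq[x]$. It is given by one table for each tuple.

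There is a generator of order $j$ whose image consists of all $\sigma$-neighbors of $c$. To obtain it, choose $U\subseteq W$ of size $a$. Let $z_\tau$ specify the symbols on the boundedly many tuples $x$ with $[x]\setminus U=\sigma\cup\tau$. Keep $c$ on the tuples that do not contain $\sigma$, and apply $\rho_U$. Lemma 4 gives the required properties.

We prove the assertion for the image of any generator, by induction on its order $r$. The constant $\mu_r(\xi)$ will not depend on $\Omega$. For $r=0$ we list the whole image and take $\mu_0=1$. For $r\ge1$, put $\mu'=\min(\mu_{r-1}(\xi/2),\xi/2)$ and choose $t\ge k$ with
$$2k!/t\le\min\big(\mu'/3,\ \delta\xi/2^{k+4}\big).$$
Then put
$$J=\binom tr,\qquad \mu=\mu_r(\xi)=\min\Big(\frac{\mu'}3,\frac{\delta\xi}{16J}\Big),\qquad s=\Big\lceil\big(Jk!\,|\Omega|/\mu\big)^2\Big\rceil.$$

Split $W$ into $t$ nearly equal blocks. A subset of $W$ is *transversal* if it meets each block at most once, and its *type* is the set of blocks that it meets. A tuple $x$ containing $\sigma$ is *irregular* if $[x]\setminus\sigma$ is not transversal. All other tuples are *regular*. The number $N$ of irregular tuples is at most $(2k!/t)n^j$. Let $\mathrm{cost}^\circ(z)$ be the cost of $G(z)$ on the regular tuples.

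*Replacing the variables of order $r$.* Start from an assignment $z$ with $G(z)=c'$, and process the $J$ types $I$ of size $r$ in turn. Let $Q_I$ be the family of transversal $(j-r)$-sets that avoid the blocks of $I$. Draw $\omega_{I,1},\dots,\omega_{I,s}$ independently and uniformly from $Q_I$. For each transversal $\tau$ of type $I$, replace $z_\tau$ by the first value that minimizes the average over $i$ of the cost of the $k!$ tuples on $\sigma\cup\tau\cup\omega_{I,i}$.

A regular tuple through $\sigma$ contains at most one such $\tau$. These replacements therefore contribute additively to $\mathrm{cost}^\circ$. For a fixed $\tau$ and a fixed value, the sample average differs from the average over $Q_I$ by at most $k!/(2\sqrt s)$ in expectation. The replacement raises the average over $Q_I$ by at most twice the largest of these $|\Omega|$ deviations. There are at most $n^j$ pairs $(\tau,\omega)$. So the expected increase of $\mathrm{cost}^\circ$ is at most
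$$k!\,|\Omega|\,n^j/\sqrt s\le\mu n^j/J.$$
At each step, fix samples for which the increase is at most $\mu n^j/J$.

Finally, give a default value to the variables of all non-transversal $r$-sets. This affects only irregular tuples. The resulting assignment $\hat z$ satisfies
$$\mathrm{cost}(G(\hat z))\le\mathrm{cost}(c')+\mu n^j+N\le\mathrm{cost}(c')+\tfrac23\mu'n^j. \tag{2}$$

*Lowering the order.* For $|\pi|<r$, define a new variable $y_\pi$. It records $z_\pi$. For all $I$, $i$ and $\omega\subseteq\omega_{I,i}$ with $|\pi\cup\omega|\le r$, it also records the value of $z_{\pi\cup\omega}$ just before step $I$. Its alphabet has constant size.

The replacement of $z_\tau$ reads only variables indexed by sets $\pi\cup\omega$ with $\pi\subsetneq\tau$ and $\omega\subseteq\omega_{I,i}$. Given the samples, every $\hat z_\tau$ is therefore a known function of the $y_\pi$ with $\pi\subseteq\tau$. These functions are defined for arbitrary $y$, whether or not the records are consistent. Composing them with $G$ gives a generator of order $r-1$. Its image lies in that of $G$ and contains $G(\hat z)$.

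The algorithm tries all of the at most $n^{kJs}$ choices of samples. It applies the induction hypothesis with $\xi/2$ to each resulting generator and joins the lists. Together with (2), this proves the bound on the cost.

*The distance.* Let $\sigma=\emptyset$ and $\mathrm{cost}(c')\le\mu n^k$. Then $\mathrm{cost}^\circ\le2\mu n^k$ throughout the process. Consider a step from $z$ to $z^+$, and let $z^\tau$ result from making only the replacement at $\tau$. The codewords $G(z)$ and $G(z^\tau)$ are $\tau$-neighbors and $\tau\ne\emptyset$, so (1) applies to them.

On regular tuples containing $\tau$, the codewords $G(z^\tau)$ and $G(z^+)$ agree. Let $N_\tau$ count the irregular tuples containing $\tau$. The number of regular tuples changed in this step is at most
$$\sum_{\tau\text{ of type }I}\mathrm{dist}(G(z),G(z^\tau))\le\frac1\delta\Big(\mathrm{cost}^\circ(z)+\mathrm{cost}^\circ(z^+)+2\sum_{\tau\text{ of type }I}N_\tau\Big).$$
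Over all steps, the numbers $N_\tau$ sum to at most $2^kN$. Hence
$$\mathrm{dist}(c',G(\hat z))\le N+\frac{4J\mu n^k+2^{k+1}N}\delta\le\frac\xi2n^k.$$
By (2), $\mathrm{cost}(G(\hat z))\le\mu'n^k$. So the codeword supplied by the induction hypothesis can be taken within distance $\xi n^k/2$ of $G(\hat z)$. $\square$

The next lemma splits the difference between two close codewords into moves that hardly overlap. Its heavy sets resemble the fat faces used for high-dimensional expanders [EK16].

**Lemma 9** *For every $\eta>0$ there is a constant $K=K(\eta)$ with the following property. Let $c,c^*$ be codewords at distance $h<n^k/K$. Then there are a family $\mathcal M$ of nonempty sets with $w(\mathcal M)\le Kh$, a $\sigma$-neighbor $c_\sigma$ of $c$ for each $\sigma\in\mathcal M$, and a set $B$ of at most $\eta h$ tuples, such that every $x\notin B$ satisfies one of the following:*

1. *$x$ contains no member of $\mathcal M$, and $c(x)=c^*(x)$;*
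2. *$x$ contains exactly one member $\sigma$ of $\mathcal M$, and $c_\sigma(x)=c^*(x)$.*

**Proof:** Choose $U$ for $c$ and $c^*$ by Lemma 6. Put $K_k=(a+1)^k$. For $j=k-1,\dots,0$ put
$$\theta_j=\frac\eta{k\,k!\,2^kK_{j+1}},\qquad K_j=K_{j+1}+K_k+\frac{2^kK_{j+1}}{\theta_j},$$
and let $K=K_0$.

We define the *heavy* subsets of $V\setminus U$ in order of decreasing size. Every active set is heavy. A set $\tau$ of size $j<k$ is also heavy if its heavy proper supersets have total weight at least $\theta_jw(\tau)$. Each heavy set has at most $2^k$ subsets. By induction, the heavy sets of size at least $j$ therefore have total weight at most $K_jh$. Since $w(\emptyset)=n^k>Kh$, the empty set is not heavy.

Let $B$ consist of the tuples that contain two heavy sets $\sigma,\sigma'$ whose intersection $\tau$ is not heavy. Both are then proper supersets of $\tau$. At most $k!\,w(\sigma)w(\sigma')/w(\tau)$ tuples contain both. For fixed $\sigma$ and $\tau$ with $|\tau|=j$, the sum of this bound over $\sigma'$ is at most $k!\,\theta_jw(\sigma)$, because $\tau$ is not heavy. Hence
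$$|B|\le\sum_{j<k}2^kk!\,\theta_jK_{j+1}h=\eta h.$$

Let $\mathcal M$ be the family of inclusion-minimal heavy sets. For $\sigma\in\mathcal M$, let $f_\sigma$ equal $c^*$ on the tuples containing $\sigma$, and $c$ elsewhere. Put $c_\sigma=\rho_U(f_\sigma)$. If $x$ does not contain $\sigma$, then $f_\sigma=c$ on $U\cup[x]$, since $\sigma$ avoids $U$. By Lemma 4, $c_\sigma$ is a $\sigma$-neighbor of $c$.

Let $x\notin B$. If $x$ contains no heavy set, then $[x]\setminus U$ is not active, and the first alternative holds. Otherwise the heavy subsets of $[x]$, being closed under intersection, have a least member $\sigma$. This is the only member of $\mathcal M$ in $[x]$. If $c$ and $c^*$ differ on a tuple $y\in X(U\cup[x])$, then $[y]\setminus U$ is a heavy subset of $[x]$, so $y$ contains $\sigma$. Thus $f_\sigma=c^*$ on $U\cup[x]$, and Lemma 4 gives $c_\sigma(x)=c^*(x)$. $\square$

**Lemma 10** *If $opt\le\alpha n^k$, the second algorithm returns a codeword of cost at most $(1+\varepsilon)\,opt$.*

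**Proof:** Let $c^*$ be optimal. By Lemma 8, some starting codeword has cost at most $2\xi n^k$ and lies within distance $\xi n^k$ of $c^*$. Let $c$ be the result of the search started there. A move changes at most $k!\,w(\sigma)$ tuples and gains at least $\lambda w(\sigma)$. Therefore
$$h=\mathrm{dist}(c,c^*)\le\xi n^k+\frac{k!}\lambda\,2\xi n^k<\frac{n^k}K,$$
and Lemma 9 applies.

The search has stopped, so Lemma 8 gives $\mathrm{cost}(c_\sigma)\ge\mathrm{cost}(c)-2\lambda w(\sigma)$ for every $\sigma\in\mathcal M$. Each tuple contains fewer than $2^k$ members of $\mathcal M$. Summing tuple by tuple, we get
$$-2\lambda Kh\le\sum_{\sigma\in\mathcal M}\big(\mathrm{cost}(c_\sigma)-\mathrm{cost}(c)\big)\le opt-\mathrm{cost}(c)+2^k|B|.$$
Hence
$$\mathrm{cost}(c)-opt\le2^{k+1}\eta h. \tag{3}$$

Next, apply (1) to every pair $c,c_\sigma$ and sum. This gives
$$\delta(h-|B|)\le\delta\sum_{\sigma\in\mathcal M}\mathrm{dist}(c,c_\sigma)\le\mathrm{cost}(c)+opt+2^{k+1}|B|.$$
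By the choice of $\eta$, we have $h\le(2/\delta)(\mathrm{cost}(c)+opt)$. Substituting in (3) yields
$$\mathrm{cost}(c)-opt\le\frac\varepsilon4\big(\mathrm{cost}(c)+opt\big),$$
so $\mathrm{cost}(c)\le(1+\varepsilon)\,opt$. $\square$

This proves Theorem 7.

**Remark** For ordinary variables with $q$ values, take the code of all words $x\mapsto(g(x_1),\dots,g(x_k))$ with $g:V\to\mathbb Z_q$. Let $\varphi_x$ count the violated constraints on $[x]$, divided by a constant bound on their number. Two $\{v\}$-neighbors differ only in $g(v)$, so each fragile constraint on $v$ is violated by one of two distinct neighbors. Thus $\Omega(n^{k-1})$ reads per variable imply (1). Theorem 7 therefore includes the existence of a PTAS for dense MIN E$k$SAT, dense MIN E$k$ LIN2 and the dense fragile problems of [KS09].

**Corollary 11** *Let $\mathcal P$ be a class of $k$-uniform hypergraphs with members of every size. Suppose that it is closed under isomorphism, induced subhypergraphs, and symmetric difference on a common vertex set. Then editing a hypergraph into $\mathcal P$ has a PTAS. Moreover, there is a constant $b$ such that, for $n\ge b$, the fraction of $k$-sets that must be edited is at most the fraction of $b$-sets inducing a hypergraph outside $\mathcal P$.*

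**Proof:** The indicator words of $\mathcal P$ form a hereditary code preserved by $x+y+z \bmod 2$, so Theorem 7 applies. For the second statement, take $b=a+k$ and choose $U$ and $x$ independently and uniformly. Enlarging $U\cup[x]$ at random gives a uniform $b$-set. By Lemma 4, $\rho_U(f)(x)=f(x)$ whenever this set induces a member of $\mathcal P$. $\square$

### 4.2 Codes with an edge operation

**Theorem 12** *If a hereditary code $C$ is preserved by an $\ell$-edge operation, then* NEAREST CODEWORD($C$) *is approximable in polynomial time within the constant $k!\,\ell\,2^k(a+1)^k$.*

**Proof:** For a set $S$ of at most $a+\ell k$ points, the set of restrictions of $C(V)$ to $S$ shrinks as $V$ grows. It is therefore the same for all large $V$, and the algorithm stores these finitely many relations. Apply Lemma 5 with the family of all subsets of $V\setminus U$ of size at most $k$. It shows that a word belongs to $C(V)$ exactly when it satisfies the stored relation on every $S$. So $C(V)$ is the solution set of a system of polynomial size, over a fixed language with an edge polymorphism.

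Given $f$, do the following for every $U$ of size $a$, and keep the best result.

1. Consider all sequences $\sigma_1,\dots,\sigma_\ell$ of subsets of $V\setminus U$ of size at most $k$. Call a sequence a *conflict* if no codeword agrees with $f$ on $\bigcup_iX(U\cup\sigma_i)$. The stored relations identify the conflicts.
2. Find a family $\mathcal H$ of small weight that includes, for every conflict, a subset of one of its $\sigma_i$. This is a weighted hitting set problem with sets of size at most $\ell2^k$. Approximate it within $\ell2^k$.
3. Keep $f$ on the tuples that contain no member of $\mathcal H$, and extend these values to a codeword by (F3).

The extension in step 3 exists by Lemma 5, applied to the sets that contain no member of $\mathcal H$. It differs from $f$ on at most $k!\,w(\mathcal H)$ tuples.

Let $c^*$ be optimal, and choose $U$ for $f$ and $c^*$ by Lemma 6. In every conflict, $f$ differs from $c^*$ on some $X(U\cup\sigma_i)$, so $\sigma_i$ has an active subset. The active sets are thus feasible in step 2. For this $U$ we get $w(\mathcal H)\le\ell2^k(a+1)^k\,opt$. $\square$

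### 4.3 MIN $\Phi$

**Theorem 13** *Let $\Gamma$ be a finite language over a finite domain.*

1. *If $\Gamma$ has a Mal'tsev polymorphism, then* MIN $\Phi$ *has a PTAS for every $\Gamma$-sentence $\Phi$.*
2. *If $\Gamma$ has an edge polymorphism but no Mal'tsev polymorphism, then every such* MIN $\Phi$ *is approximable within a constant depending on $\Phi$, and one of them is APX-hard.*
3. *If $\Gamma$ has no edge polymorphism, then for some $\Gamma$-sentence $\Phi$ and some $\kappa>0$,* MIN $\Phi$ *is NP-hard to approximate within $\kappa\log n$.*

**Proof:** The code $C_\Phi$ is hereditary and is preserved by the polymorphisms of $\Gamma$. Theorems 7 and 12 give the algorithms. In both cases, values for the hidden symbols can then be found by (F3). Lemma 1 gives the hardness in case 2. Lemma 2 and [RS97] give case 3, since the reduction has polynomial size. $\square$

### 4.4 NEAREST $d$-COBOUNDARY

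Fix $d\ge1$. For a map $g$ from the $d$-subsets of $V$ to $\mathbb Z_2$, and a $(d+1)$-set $e$, put $\partial g(e)=\sum_{v\in e}g(e\setminus\{v\})$. The values of $\partial g$ on the $(d+1)$-subsets of any $(d+2)$-set sum to zero.

NEAREST $d$-COBOUNDARY
**Input:** A family $E$ of $(d+1)$-subsets of $V$ and a map $f:E\to\mathbb Z_2$.
**Output:** A map $g$ minimizing the number of $e\in E$ with $\partial g(e)\ne f(e)$.

An instance is *$\alpha n$-read* if every $d$-set lies in at least $\alpha n$ members of $E$.

**Theorem 14** *Fix $d\ge1$ and $0<\alpha<1$. The $\alpha n$-read instances of* NEAREST $d$-COBOUNDARY *have a PTAS if $\alpha>1-1/d$. If $\alpha<1-1/d$, they are at least as hard to approximate as* MIN UNCUT*, and hence APX-hard.*

**Proof:** Suppose first that $\kappa=\alpha-1+1/d>0$. The maps $\partial g$ form a hereditary code with $k=d+1$, preserved by $x+y+z$. We check the density condition.

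Let $H$ be the family of $(d+1)$-sets on which two $\{v\}$-neighbors differ. All its members contain $v$, and every $(d+2)$-set includes an even number of them. So for $e\in H$ and $u\notin e$, there is $u'\in e\setminus\{v\}$ with $(e\setminus\{u'\})\cup\{u\}\in H$. There are $d$ choices of $u'$. Hence some $d$-subset of $e$ lies in at least $1+(n-d-1)/d=(n-1)/d$ members of $H$. Call a $d$-set with this property *rich*.

A rich set lies in at least $(n-1)/d+\alpha n-(n-d)\ge\kappa n$ members of $H\cap E$. If there are $q$ rich sets, then $|H|\le qn$ and $|H\cap E|\ge q\kappa n/(d+1)$. The instance is therefore $\kappa/(d+1)$-dense, and Theorem 7 applies. We recover $g$ from $\partial g$ by Gaussian elimination.

Now let $\alpha<1-1/d$, so that $d\ge2$. Take a graph with vertex set $W$ and $M$ edges. Let $V$ consist of parts $P_1,\dots,P_d$ of equal size $p>|W|+M$, with $W\subseteq P_1$. Fix a set $S$ with one point in each of $P_2,\dots,P_d$. Call a $(d+1)$-set *special* if it has two points in $P_1$, at least one of them in $W$, and one point in each other part.

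The family $E$ consists of all non-special sets, with $f=0$, and of the sets $\{u,v\}\cup S$ for the edges $uv$, with $f=1$. The points that complete a given $d$-set to a special set all lie in one part. So every variable is read at least $(1-1/d)n-d$ times. This is at least $\alpha n$ once $p$ exceeds a constant.

Given a cut $t:W\to\mathbb Z_2$, extend it by zero to $P_1$. If a $d$-set $\tau$ has one point in each part and meets $P_1$ in $v$, put $g(\tau)=t(v)$. Put $g=0$ elsewhere. Then $\partial g$ vanishes on the non-special sets, and $\partial g(\{u,v\}\cup S)=t(u)+t(v)$. The cost of $g$ is the number of uncut edges.

Conversely, let $g$ have cost at most $M$. Consider the sets $\{b,u,v\}\cup(S\setminus\{s\})$ with $b\in P_1\setminus W$, distinct $u,v\in W$ and $s\in S$. They are non-special, and each determines its point $b$. Since $|P_1\setminus W|>M$, there is a point $b$ for which $\partial g$ vanishes on all of them.

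Put $t(u)=\partial g(\{b,u\}\cup S)$. Summing $\partial g$ over the $(d+1)$-subsets of $\{b,u,v\}\cup S$ gives $\partial g(\{u,v\}\cup S)=t(u)+t(v)$. So the number of edges left uncut by $t$ is at most the cost of $g$. If that cost exceeds $M$, any cut will do. $\square$

## 5 Conclusions

On general instances, linear equations give the very hard problem NEAREST CODEWORD, while bounded implicative hitting set clauses are approximable within a constant [KST97]. For the problems MIN $\Phi$ the order is reversed. Unless P = NP, a Mal'tsev polymorphism is exactly what gives an approximation scheme for all sentences over a language. Under the same assumption, an edge polymorphism is exactly what gives a constant ratio for all of them.

The trichotomy classifies languages, and an individual sentence over a hard language may still be easy. The constant $a$ comes from Dickson's lemma. We prove that an algorithm exists for each fixed code, but give no bound on $a$ in terms of $\Phi$. The exponent of our scheme grows with $1/\varepsilon$, whereas the randomized scheme of [KS09] for ordinary variables takes linear time.

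We leave open whether Theorem 12 extends from complete to $\delta$-dense instances, and what happens at $\alpha=1-1/d$ in Theorem 14.
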